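\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A short proof of joint identifiability under the TKF91 model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Xue, Legried and Fan showed that, in a binary version of the TKF91 model of sequence evolution, the laws of the leaf sequences jointly determine the ancestral sequence, the phylogeny and the scaled mutation rates. We give a short, self-contained proof of their theorem. The ancestral length is the order of a pole. The ancestral digits and the substitution rate are read off from the signs and sizes of the coefficients of one polynomial. The tree comes from a covariance. The proof also removes two hypotheses: the digit frequencies need not be known, and the insertion and deletion rates may be equal.
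\end{abstract}

\section{Introduction}

A model of molecular evolution describes how an ancestral sequence changes as it is passed down a phylogenetic tree. Only the sequences at the leaves are observed. Before trying to estimate the ancestor, the tree or the mutation rates, one should know that these are identifiable, that is, determined by the distribution of the observations. Insertions and deletions (indels) make this question harder, because a position in a leaf sequence no longer corresponds to a fixed position in the ancestor.

The standard model with indels is the TKF91 model of Thorne, Kishino and Felsenstein \cite{TKF}. For a root sequence at stationarity, Thatte \cite{Thatte} recovered the tree from sequence lengths. For known parameters, Fan and Roch \cite{FR} recovered the root sequence by an explicit inversion. Xue, Legried and Fan \cite{XLF} then treated the joint problem, in which the root sequence, the tree and the three mutation rates are all unknown. They proved identifiability for a binary version of the model, assuming that the digit frequencies are known and that the insertion and deletion rates differ.

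In this paper we give a simpler proof of their theorem, without those two assumptions. The main saving is that the substitution rate does not have to be found before the ancestral sequence. Once the digits are centered, every inserted or resampled digit has mean zero, and only the untouched ancestral digits contribute to a linear statistic. The substitution rate then enters only through a positive factor common to all of these contributions. Their signs give the digits, and their sizes give the rate. To separate the contributions we use a generating function from the trace reconstruction literature \cite{DOS,NP,CDRV}.

\bigskip

{\bf Organization. } Section~\ref{sec:defs} describes the model. Section~\ref{sec:results} states the theorem, splits it into three steps and compares these with earlier work. Section~\ref{sec:proofs} proves the three steps. Section~\ref{sec:alg}, which the proof does not use, turns them into consistent estimators.

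\section{Basic definitions}\label{sec:defs}

We use the model of \cite{XLF}, which is the TKF91 model with a two-letter alphabet and no immortal link. The positions in a sequence are called sites.

\begin{definition}[Binary indel process]\label{def:indel}
Let $\lambda,\mu,\nu>0$, and let $\pi=(\pi_0,\pi_1)$ be a probability distribution on $\{0,1\}$. The {\bf binary indel process} $(\mathcal{I}_t)_{t\ge0}$ is the Markov process on finite binary sequences, the empty one included, in which every site independently undergoes the following events.
\begin{itemize}
\item (Substitution) At rate $\nu$, its digit is redrawn from $\pi$.
\item (Deletion) At rate $\mu$, it is removed.
\item (Insertion) At rate $\lambda$, it creates a new site immediately to its right, with a digit drawn from $\pi$.
\end{itemize}
\end{definition}

The total jump rate is proportional to the length, so the process does not explode.

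A {\bf phylogeny} $T$ is a finite rooted tree with positive edge lengths and a set $\partial T$ of labeled leaves. The root does not count as a leaf, and every vertex other than the root and the leaves has at least two children. Binary trees are a special case. The root carries a fixed sequence $\vec x=(x_1,\dots,x_M)$ with $M\ge1$. The indel process runs along each edge for a time equal to its length, and at each vertex it continues independently along the outgoing edges from the state it has reached.

\bigskip

\noindent
{\bf Notation. } For a vertex $u$, we write $\mathcal I_u$ for its sequence, $L^u$ for the length of that sequence, and $t_u$ for the distance from the root to $u$. We write $L_t$ for the length of $\mathcal I_t$, where $\mathcal I_0=\vec x$. Thus $\mathcal I_u$ has the law of $\mathcal I_{t_u}$. The tree $T$ with all edge lengths multiplied by $\mu$ is denoted by $\mu T$. For $z\in[0,1]$, with $0^0=1$, let
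\[
G_t(z):=\E\big[z^{L_t}\big],
\]
and let $f_t(z)$ be the same function for the process started from a single site. A quantity is {\bf identifiable} from a family of laws if any two choices of $(T,\vec x,\lambda,\mu,\nu,\pi)$ that produce the same laws give it the same value.

\section{Main result}\label{sec:results}

\begin{theorem}\label{T:main}
Let $T$, $\vec x$, $\lambda$, $\mu$, $\nu$ and $\pi$ all be unknown.
\begin{enumerate}
\item[(i)] For each leaf $u$, the triple $(M,\lambda t_u,\mu t_u)$ is identifiable from the law of $L^u$.
\item[(ii)] For each leaf $u$, both $\pi$ and $\vec x$ are identifiable from the law of $\mathcal I_u$. So is $\nu t_u$, unless
\begin{equation}\label{degenerate}
x_1=\dots=x_M=\pi_1 .
\end{equation}
\item[(iii)] The rooted tree $\mu T$, with its topology and all its edge lengths, is identifiable from the laws of the pairs $(L^u,L^v)$, $u,v\in\partial T$.
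\end{enumerate}
\end{theorem}

This is \cite[Theorem 1]{XLF} without the assumptions that $\lambda\ne\mu$ and that $\pi$ is known.

\begin{remark}\rm
Case \eqref{degenerate} cannot occur when $0<\pi_0<1$, as in the parameter space $\Theta$ of \cite[Section 3]{XLF}. If $\pi_0\in\{0,1\}$ is allowed, it has to be excluded. It says that $\pi$ is concentrated on one digit and that $\vec x$ contains only that digit. Substitutions then change nothing, and the law of the process does not depend on $\nu$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T:main}]
Parts (i) and (ii) are Theorems \ref{T:length} and \ref{T:digits} below with $t=t_u$. Part (iii) is Theorem \ref{T:tree}.
\end{proof}

\bigskip

\noindent
{\bf Relation to existing results. } The only earlier proof we know is that of \cite{XLF}, which has four stages.

The first stage solves three moment equations for $(M,\lambda t,\mu t)$ and rules out a spurious root of a quadratic. We use the same generating function, which is classical \cite{Kendall} and is rederived below, but we only need its pole and the mean.

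The second stage finds $\nu t$. It derives a partial differential equation for the joint generating function of the numbers of zeros and ones, solves it by characteristics, and analyzes another quadratic. The third stage finds $\vec x$ by the method of \cite{FR}. It computes the law of the first digit from the transition probabilities of \cite{TKF}, runs the process forward to $M$ later times using the rates already found, and inverts a Vandermonde matrix. We replace both stages by one conditional expectation, \eqref{key} below.

The resulting formula \eqref{meantrace} is of a known type. Such mean-trace identities were used, for channels with known parameters, by De, O'Donnell and Servedio \cite{DOS} and by Nazarov and Peres \cite[Lemmas 2.1 and 5.2]{NP}. Cheraghchi, Downs, Ribeiro and Veliche \cite[Lemma 7]{CDRV} give a version for general channels that act independently on each digit. What we add is the observation that this identity can be inverted with $\nu t$ unknown, and that its conditional form also yields $\pi$. This does not conflict with the non-identifiability example in \cite[Remark 3]{XLF}. That example has $\lambda=\mu=0$, whereas our argument uses the insertions to reveal $\pi$.

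The fourth stage obtains the tree from covariances of leaf lengths. We keep this idea of \cite{XLF}, and shorten the calculation by dividing each length by its mean.

\subsection{Constructive proof for indel rates and sequence length}

\begin{theorem}[Indel rates and sequence length]\label{T:length}
Let $t>0$. Then $G_t$ extends to a rational function with exactly one pole $z_*$, and this pole has order $M$. With $A=M/\E[L_t]$ and $B=A/(z_*-1)$,
\begin{equation}\label{rates}
\lambda t=\frac{B}{\int_0^1A^r\,dr},\qquad \mu t=\lambda t+\ln A .
\end{equation}
Hence $(M,\lambda t,\mu t)$ is identifiable from the law of $L_t$.
\end{theorem}

\subsection{Constructive proof for ancestral sequence and substitution rate}

\begin{theorem}[Ancestral sequence and substitution rate]\label{T:digits}
Let $t>0$ and write $\mathcal I_t=(Y_1,\dots,Y_{L_t})$. Then
\begin{equation}\label{pi}
\pi_1=\lim_{n\to\infty}\frac1n\,\E[\,Y_1+\dots+Y_n\mid L_t=n\,],
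\end{equation}
and for all $z\in[0,1]$,
\begin{equation}\label{meantrace}
\E\Big[\sum_{k=1}^{L_t}(Y_k-\pi_1)z^{k-1}\Big]=\sum_{i=1}^Mc_i\,f_t(z)^{i-1},
\qquad\text{where } c_i:=e^{-(\mu+\nu)t}(x_i-\pi_1).
\end{equation}
Hence $\pi$ and $\vec x$ are identifiable from the law of $\mathcal I_t$, and so is $\nu t$ unless \eqref{degenerate} holds.
\end{theorem}

\subsection{Constructive proof for phylogeny}

\begin{theorem}[Phylogeny]\label{T:tree}
Let $u,v$ be distinct leaves with most recent common ancestor $w$, and let $\gamma=\lambda/\mu$. Then
\begin{equation}\label{cov}
\frac{\Cov(L^u,L^v)}{\E[L^u]\,\E[L^v]}=\frac{1+\gamma}{M}\int_0^{\mu t_w}e^{(1-\gamma)r}\,dr .
\end{equation}
Hence $\mu T$ is identifiable from the laws of the pairs of leaf lengths.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Identifying $\{M,\lambda t,\mu t\}$ from a pole}

\begin{proof}[Proof of Theorem \ref{T:length}]
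Distinct sites have independent families of descendants, so $G_t=f_t^M$. Fix $z\in[0,1)$. A site survives with positive probability, so $f_t(z)<1$. One site turns into no sites at rate $\mu$ and into two sites at rate $\lambda$, so the backward equation is
\[
\partial_tf_t=\mu(1-f_t)+\lambda(f_t^2-f_t),\qquad f_0=z .
\]
For $g_t=1/(1-f_t)$ this is the linear equation $\partial_tg_t=(\mu-\lambda)g_t+\lambda$. Its solution is $g_t=Ag_0+B$, that is,
\begin{equation}\label{kendall}
f_t(z)=1-\frac{1-z}{A+B(1-z)},\qquad\text{where } A:=e^{(\mu-\lambda)t},\quad B:=\lambda\int_0^te^{(\mu-\lambda)s}\,ds .
\end{equation}
Since $A,B>0$, this rational function has exactly one pole, a simple one at $z_*=1+A/B$. So $G_t=f_t^M$ has exactly one pole, at $z_*$, of order $M$. Also $\E[L_t]=Mf_t'(1)=M/A$. Thus $A$ and $B$ are the numbers in the statement, and \eqref{rates} restates their definitions in \eqref{kendall}. A rational function is determined by its values on $[0,1]$, so the law of $L_t$ determines $z_*$ and $M$, and hence $\lambda t$ and $\mu t$.
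\end{proof}

\subsection{Identifying $\{\pi,\vec x,\nu t\}$ from the centered digits}

\begin{proof}[Proof of Theorem \ref{T:digits}]
No rate in Definition \ref{def:indel} depends on the digits, so we may generate the process in two stages. First generate the history $\mathcal H$, which records when and at which sites the insertions, deletions and substitutions in $[0,t]$ occur. Then draw an independent digit from $\pi$ for each insertion and each substitution.

Let $N_i$ be the number of descendants at time $t$ of the $i$-th ancestral site, counting the site itself if it survives. Let $K_i$ be the event that this site is neither deleted nor has its digit redrawn during $[0,t]$. The pairs $(N_i,1_{K_i})$, $1\le i\le M$, are independent and are determined by $\mathcal H$. They satisfy $\E[z^{N_i}]=f_t(z)$ and $\P(K_i)=e^{-(\mu+\nu)t}$.

New sites appear immediately to the right of their parents. The descendants of the sites $1,\dots,M$ therefore form consecutive blocks in this order, and a surviving ancestral site is first in its block. So on $K_i$, position $1+N_1+\dots+N_{i-1}$ carries the digit $x_i$. Every position that does not arise in this way carries a second-stage digit, whose conditional mean given $\mathcal H$ is $\pi_1$. Hence
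\begin{equation}\label{key}
\E\Big[\sum_{k=1}^{L_t}(Y_k-\pi_1)z^{k-1}\,\Big|\,\mathcal H\Big]=\sum_{i=1}^M1_{K_i}\,(x_i-\pi_1)\,z^{N_1+\dots+N_{i-1}},\qquad z\in[0,1].
\end{equation}
The sum on the left is integrable, since its absolute value is at most $L_t$.

Taking expectations in \eqref{key} gives \eqref{meantrace}, by independence. For \eqref{pi}, put $z=1$ in \eqref{key}. The right side has absolute value at most $M$. For $n\ge M$, the event $\{L_t=n\}$ is determined by $\mathcal H$ and has positive probability, so
\[
\big|\,\E[\,Y_1+\dots+Y_n\mid L_t=n\,]-n\pi_1\big|\le M .
\]
Dividing by $n$ gives \eqref{pi}.

Now suppose that the law of $\mathcal I_t$ is given. It determines $\pi_1$ by \eqref{pi}, and hence the left side of \eqref{meantrace}. By Theorem \ref{T:length} it determines $M$, $\mu t$ and $f_t=G_t^{1/M}$. By \eqref{kendall}, $f_t$ takes infinitely many values on $[0,1]$. So \eqref{meantrace} gives the polynomial $\sum_ic_iy^{i-1}$ at infinitely many points $y$, which determines every $c_i$. Since $c_i$ has the sign of $x_i-\pi_1$,
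\[
x_i=1\ \text{ if }c_i>0,\qquad x_i=0\ \text{ if }c_i<0,\qquad x_i=\pi_1\ \text{ if }c_i=0 .
\]
Unless \eqref{degenerate} holds, some $c_i$ is nonzero, and then
\begin{equation}\label{nu}
\nu t=\ln\frac{x_i-\pi_1}{c_i}-\mu t .
\end{equation}
This identifies $\nu t$.
\end{proof}

\subsection{Identifying $\mu T$ from the normalized lengths}

\begin{proof}[Proof of Theorem \ref{T:tree}]
By \eqref{kendall}, which also holds at $t=0$, we have $f_t'(1)=1/A$ and $f_t''(1)=2B/A^2$. So the number of descendants of one site has mean $1/A$ and variance $(2B+A-1)/A^2$. As $L_t$ is a sum of $M$ independent such numbers,
\begin{equation}\label{var}
\frac{\Var(L_t)}{\E[L_t]^2}=\frac{2B+A-1}{M}=\frac{\lambda+\mu}{M}\int_0^te^{(\mu-\lambda)s}\,ds .
\end{equation}
For each vertex $a$, put $W_a=L^a/\E[L^a]=e^{(\mu-\lambda)t_a}L^a/M$. Each site at $w$ has on average $e^{-(\mu-\lambda)(t_u-t_w)}$ descendants at $u$, so $\E[W_u\mid\mathcal I_w]=W_w$, and likewise for $v$. Since $W_u$ and $W_v$ are independent given $\mathcal I_w$,
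\[
\Cov(W_u,W_v)=\Var(W_w).
\]
Now \eqref{var} at $t=t_w$, with the change of variable $r=\mu s$, gives \eqref{cov}.

By Theorem \ref{T:length}, the marginal laws determine $M$, $\gamma$ and $\mu t_u$ for every leaf $u$. The right side of \eqref{cov} is strictly increasing in $\mu t_w$, so the law of $(L^u,L^v)$ determines $\mu t_w$. Finally, a rooted tree is the union of its paths from the root to the leaves. Thus $\mu T$ is obtained by taking an interval $[0,\mu t_u]$ for each leaf $u$, and gluing the intervals of each pair $u,v$ along $[0,\mu t_w]$. Its vertices are the root, the leaves and the branch points.
\end{proof}

The proof of Theorem \ref{T:main} is now complete.

\section{Algorithms}\label{sec:alg}

The formulas in \cite{XLF} involve finitely many expectations and so lead to estimators, whose consistency is tested there by simulation. Our approach keeps this feature, because the pole and the limit \eqref{pi} can both be replaced by finite formulas. In this section $0<\pi_1<1$, and $t=t_u$ for a leaf $u$.

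\subsection{Reconstruction of the length and the indel rates}

As in \cite{XLF}, let $C_k$ be the $k$-th derivative of $\ln G_t$ at $z=1$. It is a polynomial in the first $k$ moments of $L_t$. With $a=(B-1)/A$ and $b=B/A$, formula \eqref{kendall} reads $f_t(1+s)=(1-as)/(1-bs)$. Therefore $C_k=(k-1)!\,M(b^k-a^k)$. Since $4(a^2+ab+b^2)-3(a+b)^2=(b-a)^2=A^{-2}$, we get
\[
D:=\sqrt{2C_1C_3-3C_2^2}=M/A^2 .
\]
It follows that
\begin{equation}\label{moments}
M=\frac{C_1^2}{D},\qquad A=\frac{C_1}{D},\qquad B=\frac12\Big(1+\frac{C_2}{D}\Big).
\end{equation}
Then \eqref{rates} gives $\lambda t$ and $\mu t$, and \eqref{cov} gives the scaled depths $\mu t_w$.

\subsection{Reconstruction of the root state and the substitution parameters}

For $z<1$, moving the terms with $\pi_1$ to the right side of \eqref{meantrace} gives
\begin{equation}\label{linear}
\E\Big[\sum_{k=1}^{L_t}Y_kz^{k-1}\Big]=\pi_1\,\frac{1-f_t(z)^M}{1-z}+\sum_{i=1}^Mc_i\,f_t(z)^{i-1}.
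\end{equation}
By \eqref{kendall}, $(1-f_t)/(1-z)=(1-B+Bf_t)/A$. The coefficient of $\pi_1$ in \eqref{linear} is thus a polynomial in $f_t$ of degree exactly $M$, while the coefficients of the $c_i$ have degrees $0,\dots,M-1$. Moreover $f_t$ is injective on $[0,1]$. So \eqref{linear} at the points $z=j/(M+1)$, $0\le j\le M$, is a nonsingular linear system for $(\pi_1,c_1,\dots,c_M)$. Solve it, set $x_i=1_{\{c_i>0\}}$, and obtain $\nu t$ from \eqref{nu} with $i=1$.

\begin{prop}
Given $N$ independent copies of the leaf sequences, apply the steps above with sample averages in place of expectations. Round the value of $M$ to the nearest integer, and return an arbitrary value if a step is undefined. Then, almost surely, the estimates of $M$ and $\vec x$ are correct for all large $N$, and the estimates of $\pi$, $\lambda t_u$, $\mu t_u$, $\nu t_u$ and $\mu t_w$ converge to the true values.
\end{prop}

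\begin{proof}
The lengths have moments of all orders by \eqref{kendall}, so the strong law of large numbers applies to each sample average. Since $D>0$, the formulas \eqref{moments} and \eqref{rates} are continuous near the true moments. In particular, the rounded estimate of $M$ is eventually correct. The solution of a nonsingular linear system is continuous in its coefficients, so the estimates of $\pi_1$ and the $c_i$ converge. No $c_i$ is zero, so their signs are eventually correct, and \eqref{nu} then converges. Finally, the right side of \eqref{cov} is smooth in $(\gamma,\mu t_w)\in(0,\infty)\times\mathbb R$ with positive derivative in $\mu t_w$. Its solution $\mu t_w$ therefore depends continuously on the estimated quantities near their true values.
\end{proof}

We make no claim about how many samples these estimators need.

\end{document}
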